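# Speed limits for the stabilization of a countable ensemble of Bloch equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a countable ensemble of non-interacting half-spins, with bounded Larmor frequencies $e_k$ and a common transverse control, can be brought to the uniform "down" position. The distance $D(t)$ from the target is the one used by Chittaro and Gauthier, in which the $k$-th spin has weight $2^{-k}$.

For arbitrary frequencies and almost every initial condition, no control, bounded or not, achieves $D(t)=o\big(1/(t\sqrt{\log t})\big)$. For frequencies that satisfy a Diophantine condition and converge at a polynomial rate to a limit $\bar e$, this order is attained and we find the constant: for almost every initial condition,
$$\min_{\text{controls}}\ \limsup_{t\to\infty}\ t\sqrt{\log t}\;D(t)=\sqrt{\frac{2(\pi^2-4)}{\pi\log 2}}\ \sum_{j\ge1}\frac{2^{-j}}{|e_j-\bar e|}.$$

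The minimum is attained by a smooth bounded control. The feedback of Chittaro and Gauthier does not attain it, since it almost surely gives $\limsup tD(t)\ge 1/12$.

## 1. Introduction

In ensemble control, one input has to steer a whole family of systems that differ in the value of a parameter. The model problem, put forward by Li and Khaneja [1, 2], is a family of Bloch equations with dispersion in the Larmor frequency.

For an interval of frequencies, controllability is analyzed in [3]. Feedback laws that stabilize such an ensemble locally are given in [4, 5], and smooth bounded controls steering it towards the south pole in [6]. For countable ensembles of unstable linear systems, stabilizability is studied in [7, 8]. In that setting exponential stability is known to be impossible.

Countable ensembles of spins were considered by Chittaro and Gauthier [9]. For finitely many spins they show that a feedback of radiation damping type gives exponential convergence to the "down" state, from an open and dense set of initial conditions. For countably many spins they use a distance with summable weights, which they take equal to $2^{-k}$. They prove that truncations of the feedback bring a generic initial condition arbitrarily close to the target. The truncation depends on the accuracy required, and no rate is obtained. We know of no later published bound on the rate, from above or from below.

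Here we determine how far the countable result can be improved. Let $D(t)$ be the distance from the target. With the weights $2^{-k}$ we prove the following.

- For any bounded sequence of frequencies, no control gives $D=o(1/(t\sqrt{\log t}))$, except from a set of initial conditions that is both null and meagre. This is a case of a lower bound valid for all monotone summable weights (Theorem 1).
- Under a Diophantine condition, which holds for almost every sequence of frequencies, every initial condition can be stabilized by one smooth bounded control with $D\le t^{-1+o(1)}$. If the frequencies also converge at a polynomial rate, the order $1/(t\sqrt{\log t})$ is attained, and we compute the best constant for almost every initial condition (Theorem 2).
- The untruncated feedback of [9] almost surely satisfies $\limsup tD\ge 1/12$. This holds for all bounded frequencies, and for the other weights as well (Theorem 3).

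The mechanism is as follows. A light spin can only be turned by a field that also displaces the heavy ones. An envelope $f$ for $D$ allows about $(\int_0^t f)^2$ spins to be polarized by time $t$, while about $\log t$ of them must be. Equating the two quantities gives the rate.

Several tools are borrowed. The removal of an unbounded control by a change of frame is familiar from time-optimal spin control [10]. Our bound that is uniform over all controls uses the easy half of the variational formula of [11], in the manner of PAC-Bayesian estimates [12]. The pulses combine the small-tip-angle approximation [13] with the duality used for lacunary Fourier series [14] and with Sawa's sharp Khintchine inequality [15]. The test coefficients in Section 4.3 are suggested by the extremal case of Copson's inequality [16, Chapter IX].

Section 2 states the problem. Section 3 treats arbitrary frequencies and Section 4 the Diophantine case. Section 5 concerns the closed-loop system of [9].

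## 2. Statement of the problem

Let $(e_k)_{k\ge1}$ be a sequence in an interval $I$ of length $L>0$. Put $\hat z=(0,0,1)$ and $X^-=-\hat z$. The spins $X_k=(x_k,y_k,z_k)\in S^2$ obey
$$\dot X_k=\big(e_k\hat z+B(v)\big)\times X_k,\qquad B(v)=(-\operatorname{Im}v,\operatorname{Re}v,0).\tag{1}$$
With $\xi_k=x_k+iy_k$, this reads $\dot\xi_k=ie_k\xi_k+z_kv$ and $\dot z_k=-\operatorname{Re}(\bar v\xi_k)$. It is the system of [9], with $v=u_2+iu_1$. A *control* is any locally integrable function $v:[0,\infty)\to\mathbb C$.

Given positive, nonincreasing, summable weights $w_k$, the distance from the target is
$$D(t)=\sum_{k\ge1}w_k\,|X_k(t)-X^-|.$$
The state space $\boldsymbol S=\prod_kS^2$ carries the product topology and the product $\mathbb P$ of the uniform probability measures. We consider the following problem.

**(P)** *Find the fastest decay of $D$ that can be obtained from a typical initial condition, when the control may depend on that initial condition in any way.*

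**Definition 1.** A subset of $\boldsymbol S$ is *negligible* if it is contained in a countable union of closed sets of measure zero.

Nonempty open sets have positive measure, so a negligible set is both null and meagre.

Throughout, $\varphi(t)=1/(t\sqrt{\log t})$, and $R(s)$ is the rotation of angle $s$ about $\hat z$. We often use the following property.

**(R)** If two unit vectors rotate with angular velocities $\Omega$ and $\Omega'$, their distance changes at a rate of at most $|\Omega-\Omega'|$.

## 3. Arbitrary frequencies

### 3.1. Motion relative to the first spin

A bound on $D$ gives no bound on $v$. We therefore begin with relations in which the control does not appear. Set $\omega_k=e_k-e_1$.

**Lemma 1.** *Let $U(t)\in SO(3)$ be the propagator of the first spin from a time $t_0$, and let $W_k=U^{-1}X_k$. For every control,*
$$\dot W_k=\omega_k\,(U^{-1}\hat z)\times W_k,\tag{2}$$
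$$\frac{d}{dt}\,X_k\cdot X_j=(e_k-e_j)\operatorname{Im}(\bar\xi_k\xi_j).\tag{3}$$
*If $|X_1-X^-|\le\varepsilon$ on $[t_0,t_0+\tau]$, there is a real function $\psi$, independent of $k$, such that on this interval*
$$\big|X_k(t)-R\big(\psi(t)+e_k(t-t_0)\big)X_k(t_0)\big|\le2\varepsilon(1+L\tau).\tag{4}$$

**Proof.** The angular velocities of the spins $k$ and $j$ differ by $(e_k-e_j)\hat z$. This gives (2) and (3).

Since $U(t)X_1(t_0)=X_1(t)$, the last hypothesis implies $|U^{\pm1}\hat z-\hat z|\le2\varepsilon$. By (2) and (R), $W_k(t)$ is within $2\varepsilon L\tau$ of $R(\omega_k(t-t_0))X_k(t_0)$. Composing $U(t)$ with the smallest rotation that takes $U(t)\hat z$ to $\hat z$, we see that $U(t)$ is within $2\varepsilon$ of a rotation about $\hat z$, in operator norm. This proves (4). □

The next result shows that, while the first spin stays near the pole, few of the others can be ordered. Let $P_l$ be the Legendre polynomial of degree $l$.

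**Proposition 1.** *Fix a finite nonempty set $K\subset\{2,3,\dots\}$, an integer $l\ge1$ and numbers $T,r>0$. Let $F$ be a positive measurable function on $[0,T]$, bounded above and away from zero. There is a closed set $\mathcal B\subset\boldsymbol S$ with $\mathbb P(\mathcal B)\le2e^{-r^2}$ and the following property. For every initial condition outside $\mathcal B$, and every control for which $|X_1-X^-|\le F$ on $[0,T]$,*
$$\Big|\sum_{k\in K}P_l\big(X_k(T)\cdot X_1(T)\big)\Big|\le\sqrt{6|K|}\,\Big(r+lL\int_0^TF\Big).\tag{5}$$

**Proof.** Put $A=\int_0^TF$ and $p=X_1(0)$, and take $t_0=0$ in Lemma 1. Then
$$U^{-1}\hat z=-p+\mu,\qquad \mu=U^{-1}(X_1-X^-),\qquad |\mu|\le F.$$
Moreover $X_k\cdot X_1=p\cdot W_k$.

We add an auxiliary noise to (2). Let $\beta$ be a standard Brownian motion in $\mathbb R^3$, with expectation $\mathbf E$, and let $\sigma(t)^2=F(t)/(l(l+1)L^2A)$. For any deterministic function $\mu$ with $|\mu|\le F$, let $W_k^\mu$ solve the Stratonovich equation
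$$dW_k^\mu=\omega_k\big((-p+\mu)\,dt+\sigma\circ d\beta\big)\times W_k^\mu,\qquad W_k^\mu(0)=X_k(0).$$

The noise contributes $\frac12\omega_k^2\sigma^2\Delta_{S^2}$ to the generator. Let $\mathcal R_k(t)$ be the propagator of the noiseless equation from $t$ to $T$. The function $W\mapsto P_l(p\cdot\mathcal R_k(t)W)$ is a spherical harmonic of degree $l$. By Itô's formula, $y(t)=\mathbf E\,P_l(p\cdot\mathcal R_k(t)W_k^\mu(t))$ solves $\dot y=-\frac12l(l+1)\omega_k^2\sigma^2y$. Hence
$$\mathbf E\,P_l\big(p\cdot W_k^\mu(T)\big)=\rho_k\,P_l\big(p\cdot W_k(T)\big),\qquad\rho_k=e^{-\omega_k^2/(2L^2)}\ge3^{-1/2}.$$
So the sum in (5) equals $\mathbf E\,\Sigma^\mu$, where $\Sigma^\mu=\sum_{k\in K}\rho_k^{-1}P_l(p\cdot W_k^\mu(T))$.

As functionals of the noise, $\Sigma^\mu(\beta)=\Sigma^0(\beta+h)$ with $\dot h=\mu/\sigma$, and
$$\tfrac12\int_0^T|\dot h|^2\le\tfrac12l(l+1)L^2A^2\le(lLA)^2.$$
For $\lambda>0$ put $Z_\pm=\mathbf E\exp(\pm\lambda\Sigma^0)$. The Cameron–Martin formula and Jensen's inequality give
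$$\log Z_\pm=\log\mathbf E\exp\Big(\pm\lambda\Sigma^\mu-\int_0^T\dot h\cdot d\beta-\tfrac12\int_0^T|\dot h|^2\Big)\ge\pm\lambda\,\mathbf E\,\Sigma^\mu-(lLA)^2.\tag{6}$$

The quantities $Z_\pm$ depend on the initial condition but not on the control. They are continuous on $\boldsymbol S$ by (R), because a common noise does not change the distance between two solutions.

For fixed $p$ and $\beta$, the vectors $W_k^0(T)$, $k\in K$, are fixed rotations of the $X_k(0)$. They are therefore independent and uniform under $\mathbb P$. The terms of $\Sigma^0$ are then independent, centered and bounded by $\sqrt3$. Hoeffding's lemma and Fubini's theorem give $\int Z_\pm\,d\mathbb P\le\exp(3\lambda^2|K|/2)$.

By Markov's inequality, the closed set
$$\mathcal B=\big\{\max(Z_+,Z_-)\ge\exp(3\lambda^2|K|/2+r^2)\big\}$$
has measure at most $2e^{-r^2}$. Outside it, (6) gives
$$\lambda\,|\mathbf E\,\Sigma^\mu|\le\tfrac32\lambda^2|K|+r^2+(lLA)^2$$
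for all $\mu$ at once. The choice $\lambda^2=2(r^2+(lLA)^2)/(3|K|)$ yields (5). □

### 3.2. A lower bound for all controls

**Theorem 1.** *Let $f:[0,\infty)\to(0,\infty)$ be nonincreasing. Assume that, for infinitely many integers $N$, there is a time $T_N$ such that*
$$f(T_N)\le\tfrac12Nw_{N+1},\qquad\int_0^{T_N}f\le\frac{w_1\sqrt N}{5L}.$$
*Then the initial conditions from which some control gives $D(t)\le f(t)$ for all large $t$ form a negligible set.*

**Proof.** We let $N$ run through the integers in the hypothesis. Since $Nw_{N+1}\to0$, we have $f(T_N)\to0$ and $T_N\to\infty$. Fix an integer $t_*$. Let $\mathcal B_N$ be the set given by Proposition 1 for
$$K=\{2,\dots,N+1\},\quad l=1,\quad T=T_N,\quad r=N^{1/4},\quad F=2\cdot\mathbb 1_{[0,t_*]}+f/w_1.$$
The right-hand side of (5) is at most $(\sqrt6/5+o(1))N$.

Suppose that $D\le f$ on $[t_*,\infty)$. Then $|X_1-X^-|\le F$. From $X_k\cdot X_1\ge1-|X_k-X^-|-|X_1-X^-|$ we get, for large $N$,
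$$\sum_{k\in K}X_k(T_N)\cdot X_1(T_N)\ge N-\frac{f(T_N)}{w_{N+1}}-\frac{Nf(T_N)}{w_1}\ge\big(\tfrac12-o(1)\big)N.$$
As $\sqrt6/5<1/2$, the initial condition lies in $\bigcap_{N\ge N_0}\mathcal B_N$ for some $N_0$. This set is closed and null. We conclude by taking the union over $t_*$ and $N_0$. □

**Corollary 1.** *Outside a negligible set of initial conditions, every control satisfies*
$$\limsup_{t\to\infty}\,t\sqrt{\log t}\;D(t)\ge\frac1{17L}\qquad\text{if }w_k=2^{-k},$$
$$\limsup_{t\to\infty}\,t^{\frac{2a-2}{2a-1}}\,D(t)\ge c(a,L)>0\qquad\text{if }w_k=k^{-a},\ a>1.$$

**Proof.** In the first case take $f(t)=\varphi(\max(t,2))/(17L)$ and $T_N=2^N$, and note that $2\sqrt{\log2}/17<1/10$. In the second take $f(t)=c\max(t,1)^{-(2a-2)/(2a-1)}$ with $c$ small, and $T_N=N^{a-1/2}$. □

## 4. Diophantine case

In this section $w_k=2^{-k}$. We use two assumptions, relative to the same reference frequency $\bar e$.

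**(H1)** For every $q\ge1$ there is $C_q$ such that $\big|\sum_{k=1}^N\nu_k(e_k-\bar e)\big|\ge N^{-C_q}$ for all $N\ge2$ and all $\nu\in\mathbb Z^N$ with $0<\sum|\nu_k|\le q$.

**(H2)** There is $\eta>0$ such that $e_k-\bar e=O(k^{-\eta})$.

**Remark 1.** Both hold, with $\bar e=0$, for $e_k=1/\sqrt{p_k}$, where $p_k$ is the $k$-th prime. Indeed, let $\Pi\le N^{2q}$ be the product of the primes for which $\nu_k\neq0$. Then $\Pi\sum\nu_ke_k$ is a nonzero algebraic integer of degree at most $2^q$, whose conjugates have modulus at most $q\Pi$. Its norm is a nonzero integer, so $|\sum\nu_ke_k|\ge(q\Pi)^{-2^q}$.

There are at most $(2N+1)^q$ vectors $\nu$ in (H1). By the Borel–Cantelli lemma, (H1) therefore holds almost surely for independent frequencies uniform in $I$. Likewise, both assumptions hold almost surely for independent $e_k$ uniform in $[\frac1{k+1},\frac1k]$.

We assume (H1) throughout the section, and (H2) only where stated. Replacing $X_k$ by $R(-\bar et)X_k$ and $v$ by $e^{-i\bar et}v$ leaves $D$ unchanged, so we take $\bar e=0$. Let $\theta_k\in[0,\pi]$ be the angle between $X_k$ and $X^-$, and set
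$$\Lambda=\sum_{j\ge1}\frac{2^{-j}}{|e_j|},\qquad\Theta=\frac12\int_0^\pi\theta^2\sin\theta\,d\theta=\frac{\pi^2-4}2.$$
The sum $\Lambda$ is finite by (H1).

We divide the spins into *groups* $G_m=\{k:m^3<k\le(m+1)^3\}$, $m\ge0$. We divide time into *stages* $[2^n,2^{n+1}]$, $n\geq 1$, and put
$$N_n=(n+1)^3,\qquad\ell_n=\lceil(\log n)^2\rceil,\qquad\tau_n=2^{\ell_n}.$$
Stage $n$ is cut into *slots* of length $\tau_n$. This length grows faster than every power of $n$, but $\tau_n=2^{o(n)}$.

### 4.1. Averages over spins and over time

**Lemma 2.** *For almost every initial condition, every control with $D=O(\varphi)$ satisfies*
$$\lim_{m\to\infty}\frac1{|G_m|}\sum_{k\in G_m}g\big(\theta_k(2^m)\big)=\frac12\int_0^\pi g(\theta)\sin\theta\,d\theta\qquad\text{for all }g\in C[0,\pi].$$

**Proof.** For an integer $s\ge2$, let $F_s=2$ on $[0,s]$ and $F_s=s\varphi$ afterwards. Any control with $D=O(\varphi)$ satisfies $|X_1-X^-|\le F_s$ for some $s$.

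Fix $s$ and $l$. Apply Proposition 1 with $K=G_m$, $T=2^m$, $r=\sqrt m$ and $F=F_s$. By the Borel–Cantelli lemma, almost every initial condition lies in only finitely many of the exceptional sets. Since $\int_0^{2^m}F_s=O(\sqrt m)$, the right-hand side of (5) is $O(m^{3/2})$, while $|G_m|\sim3m^2$.

There are countably many pairs $(s,l)$, and $X_1(2^m)\to X^-$. This proves the claim for $g=P_l(\cos\theta)$, $l\ge1$. Together with the constants, these functions span a dense subspace of $C[0,\pi]$. □

For $c\in\mathbb C^{N_n}$ let $Q_c(t)=\sum_kc_ke^{ie_kt}$. We write $\langle\cdot\rangle_J$ for the mean over an interval $J$. Let $\zeta_k$ be independent and uniform on the unit circle. Sawa's inequality [15] (see also [17]) states that, for every finite complex sequence $c$,
$$\mathbf E\Big|\sum_kc_k\zeta_k\Big|\ge\frac{\sqrt\pi}2\|c\|_2.\tag{7}$$

**Lemma 3.** *As $n\to\infty$, uniformly over $c\in\mathbb C^{N_n}$ and over intervals $J$ of length at least $\tau_n/2$,*
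$$\Big(\frac{\sqrt\pi}2-o(1)\Big)\|c\|_2\le\langle|Q_c|\rangle_J\le(1+o(1))\|c\|_2.\tag{8}$$
*If $\|c\|_2\le b_n$ and $\max_k|c_k|\le\varepsilon_nb_n$, for given positive sequences with $\varepsilon_n\to0$, then uniformly*
$$\langle|Q_c|\rangle_J\le\Big(\frac{\sqrt\pi}2+o(1)\Big)b_n.\tag{9}$$

**Proof.** We first show that $\langle|Q_c|\rangle_J-\mathbf E|\sum c_k\zeta_k|\to0$, uniformly for $\|c\|_2=1$.

Fix an integer $r\ge1$ and expand $|Q_c|^{2r}$. There are $N_n^{2r}$ terms, each with a coefficient of modulus at most one and a frequency $\sum\nu_ke_k$, where $\sum|\nu_k|\le2r$. The terms with $\nu=0$ add up to $\mathbf E|\sum c_k\zeta_k|^{2r}$, which is at most $r!$ by the multinomial formula. By (H1), the means of the other terms add up to $O(N_n^{2r+C_{2r}}/\tau_n)=o(1)$.

Take any sequence of choices of $c$ and $J$. Along a subsequence, the law of $|Q_c|^2$ on $J$ and the law of $|\sum c_k\zeta_k|^2$ converge, together with all their moments. The two limits have the same moments, bounded by $r!$, so they coincide. The claim follows by uniform integrability.

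Now (8) follows from (7) and the Cauchy–Schwarz inequality. In the situation of (9), Lindeberg's theorem shows that every limit law of $b_n^{-1}\sum c_k\zeta_k$ is a circular complex Gaussian of variance at most one. The mean modulus of such a variable is at most $\sqrt\pi/2$. □

### 4.2. Construction of the control

We need pulses that act in a prescribed way on each of the first $N_n$ spins, while displacing the heavy ones as little as possible. Write $\hat v(e)=\int v(t)e^{-iet}dt$.

**Lemma 4.** *Let $n$ be large, $J=[t_0,t_0+\tau_n]$ and $\alpha\in\mathbb C^{N_n}$.*

*(a) There is a smooth $v$, compactly supported in the interior of $J$, with $\|v\|_\infty\le2\|\alpha\|_2/\tau_n$ and $\hat v(e_k)=\alpha_k$ for $k\le N_n$.*

*(b) If (H2) holds and $\alpha_k=0$ for $k\le n$, we can also require*
$$\sum_{j\ge1}2^{-j}\sup_{t\in J}\Big|\int_{t_0}^tv(s)e^{-ie_js}ds\Big|\le\Big(\frac{2\Lambda}{\sqrt\pi}+o(1)\Big)\frac{\|\alpha\|_2}{\tau_n},$$
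*uniformly in $t_0$ and $\alpha$.*

**Proof.** Fix a smooth $\chi\ge0$ of integral one, compactly supported in $(0,1)$. Take $b=1/n$ in case (a) and $b=n^{\eta/2}$ in case (b). Let $H$ be the convolution of $\ell_n$ copies of $b^{-1}\chi(\cdot/b)$. It is supported in $(0,\ell_nb)$, and $\ell_nb=o(\tau_n)$. Whenever $\alpha_k\ne0$,
$$|\hat H(e_k)-1|\le\ell_nb\,|e_k|=o(1).$$
Put $\tilde\alpha_k=\alpha_k/\hat H(e_k)$ for these $k$, and $\tilde\alpha_k=0$ otherwise.

Let $J'=[t_0,t_0+\tau_n-\ell_nb]$. By (8), the functional $\sum c_ke^{-ie_kt}\mapsto\sum c_k\tilde\alpha_k$, defined on a subspace of $L^1(J')$, has norm at most
$$M=\Big(\frac2{\sqrt\pi}+o(1)\Big)\frac{\|\alpha\|_2}{\tau_n}.$$
The Hahn–Banach theorem gives $v_0$, supported in $J'$, with $\|v_0\|_\infty\le M$ and $\hat v_0(e_k)=\tilde\alpha_k$. In both cases $v=H*v_0$ has the properties listed in (a).

For (b), put $C=\|\chi'\|_1$. Then $\|v^{(r)}\|_\infty\le(C/b)^rM$ for $0\le r\le\ell_n$. Integrating by parts $\ell_n$ times, we get
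$$\Big|\int_{t_0}^tv(s)e^{-ie_js}ds\Big|\le\frac M{|e_j|}\sum_{r=0}^{\ell_n-1}\gamma_j^r+M(2\gamma_j)^{\ell_n},\qquad\gamma_j=\frac C{b|e_j|}.$$
For $j\le2\ell_n$, (H1) gives $|e_j|\ge(2\ell_n)^{-C_1}$, so $\gamma_j\to0$ uniformly. These indices contribute at most $(\Lambda+o(1))M$. For $j>2\ell_n$ we bound the integral by $M\tau_n$, and these indices contribute at most $2^{-\ell_n}M$. □

The control below turns each spin along a meridian, at a speed that is constant in the variable $\log t$.

**Proposition 2.** *For every initial condition there is a smooth bounded control with $D(t)\le t^{-1+o(1)}$. If (H2) holds, it can be chosen so that*
$$\limsup_{t\to\infty}\frac{D(t)}{\varphi(t)}\le2\Lambda\sqrt{\frac{\overline\Theta}{\pi\log2}},\qquad\text{where}\quad\overline\Theta=\limsup_{m\to\infty}\frac1{|G_m|}\sum_{k\in G_m}\theta_k(2^m)^2\le\pi^2$$
*is computed along the controlled trajectory.*

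**Proof.** Fix a large integer $n_0$ and put $v=0$ up to time $2^{n_0}$. Set $(a_m,b_m)=(n_0,n_0+1)$ for $m\le n_0$, and $(a_m,b_m)=(m,m^3-m)$ for $m>n_0$. For $k\in G_m$ and $t\ge2^{a_m}$, define the reference angle
$$\theta_k^*(t)=\theta_k(2^{a_m})\,\frac{(b_m-\log_2t)_+}{b_m-a_m}.$$
At the start of stage $n\ge n_0$, the past trajectory determines $\theta_k^*$ for all $k\le N_n$.

We define $v$ slot by slot, so that at the left endpoint $t_0$ of each slot of stage $n$,
$$|\theta_k(t_0)-\theta_k^*(t_0)|\le2^{-3n/2}\qquad(k\le N_n).\tag{10}$$
For each spin, the left-hand side vanishes the first time that (10) applies to it.

Assume (10) for a slot $J=[t_0,t_0+\tau_n]$. The vector $Y_k=R(-e_kt)X_k$ has the same angle $\theta_k$ and solves $\dot Y_k=B(ve^{-ie_kt})\times Y_k$. Its propagator from $t_0$ to $t\in J$ differs by at most $\frac12\|v\|_{L^1(J)}^2$ from the map
$$Y\mapsto Y+B\Big(\int_{t_0}^tv(s)e^{-ie_ks}ds\Big)\times Y.\tag{11}$$

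Let $\lambda_k$ be the unit complex number giving the direction of the transverse part of $Y_k(t_0)$, chosen arbitrarily at the poles. The rotation with rotation vector $B(s\lambda_k)$ changes the angle of $Y_k(t_0)$ to $\theta_k(t_0)-s$, provided that this number lies in $[0,\pi]$. For $k\le N_n$ put
$$\alpha_k'=\lambda_k\big(\theta_k^*(t_0)-\theta_k^*(t_0+\tau_n)\big),\qquad\alpha_k''=\lambda_k\big(\theta_k(t_0)-\theta_k^*(t_0)\big).$$
For $k\in G_m$,
$$|\alpha_k'|\le\frac{\tau_n}{t_0\log2}\,\frac{\theta_k(2^{a_m})}{b_m-a_m},\qquad\text{and }\ \alpha_k'=0\ \text{ if }b_m\le n.\tag{12}$$
In particular, if $n>n_0$, then $\alpha_k'=0$ for $k\le n$.

On $J$ take $v=v'+v''$, where $v'$ and $v''$ are the pulses given by Lemma 4 for $\alpha'$ and $\alpha''$. We use part (b) for $v'$ when (H2) holds and $n>n_0$, and part (a) otherwise. By (10) and (12),
$$\|v'\|_1\le2^{-n+o(n)},\qquad\|v''\|_1\le2^{-3n/2+o(n)},\tag{13}$$
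where the bounds depend only on $n$.

Both the propagator over $J$ and the rotation with vector $B(\alpha_k'+\alpha_k'')$ are within $\frac12\|v\|_{L^1(J)}^2$ of the map (11) at $t=t_0+\tau_n$. Hence
$$|\theta_k(t_0+\tau_n)-\theta_k^*(t_0+\tau_n)|\le\tfrac\pi2\|v\|_{L^1(J)}^2\le2^{-3(n+1)/2},$$
if $n_0$ is large enough. This completes the induction. The resulting control is smooth and tends to zero.

It remains to estimate $D(t)$ for $t\in J$ and $n$ large. Let $m_n$ be the least $m$ with $b_m>n$, so that $m_n^3\sim n$. The spins $k>m_n^3$ have total weight $2^{-m_n^3}\le2^{-n-m_n}=o(\varphi(t))$. For $j\le m_n^3$ the reference angle vanishes on $J$, so (10), (11) and (13) give
$$|X_j(t)-X^-|\le\Big|\int_{t_0}^tv'(s)e^{-ie_js}ds\Big|+2^{-3n/2+o(n)}.$$
By (13), this proves $D(t)\le t^{-1+o(1)}$.

Under (H2), Lemma 4(b) gives
$$D(t)\le\Big(\frac{2\Lambda}{\sqrt\pi}+o(1)\Big)\frac{\|\alpha'\|_2}{\tau_n}+o(\varphi(t)).$$
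Finally, by (12),
$$\frac{\|\alpha'\|_2^2}{\tau_n^2}\le\frac{\overline\Theta+o(1)}{(t_0\log2)^2}\sum_{m\ge m_n}\frac{|G_m|}{(m^3-2m)^2}=\frac{\overline\Theta+o(1)}{n\,(t_0\log2)^2}=\frac{\overline\Theta+o(1)}{\log2}\,\varphi(t)^2.\qquad\square$$

### 4.3. The optimal constant

**Proposition 3.** *Assume (H2). For almost every initial condition, every control satisfies*
$$\limsup_{t\to\infty}\frac{D(t)}{\varphi(t)}\ge2\Lambda\sqrt{\frac{\Theta}{\pi\log2}}.$$

**Proof.** Take an initial condition for which Lemma 2 holds, and a control with $D\le\kappa\varphi$ for large $t$. Fix an integer $j_0$ and $\gamma\in(0,1)$. The function $\Phi(h)=\arccos(\gamma h)-\arccos\gamma$ is smooth on $[-1,1]$ and satisfies
$$\Phi(1)=0,\qquad|\Phi'(h)|\sqrt{1-h^2}\le1.\tag{14}$$
The number $\Theta_\gamma=\frac12\int_0^\pi\theta\,\Phi(\cos\theta)\sin\theta\,d\theta$ tends to $\Theta$ as $\gamma\to1$.

For $k\in G_m$, $m\ge1$, put $c_k=\theta_k(2^m)/m^3$. For $j\le j_0$ and a large integer $M$, we estimate in two ways the quantity
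$$\Gamma_j=\sum_{m=1}^M\sum_{k\in G_m}c_k\Big(\Phi(X_k\cdot X_j)\big|_{t=2^m}-\Phi(X_k\cdot X_j)\big|_{t=2^{(m+1)^3}}\Big).$$

*First estimate.* We have $X_j(t)\to X^-$. At $t=2^{(m+1)^3}$, every $k\in G_m$ satisfies
$$|X_k-X^-|\le2^kD(t)\le\kappa/\sqrt{\log t}$$
for large $m$. So the second value of $\Phi$ tends to zero as $m\to\infty$, uniformly in $k\in G_m$. By Lemma 2, the group $G_m$ contributes $(3\Theta_\gamma+o(1))/m$. Hence
$$\Gamma_j=(3\Theta_\gamma+o(1))\log M.\tag{15}$$

*Second estimate.* Let $K_n$ be the union of the groups $G_m$ with $1\le m\le M$ and $m\le n<(m+1)^3$. By (3),
$$\Gamma_j\le\sum_{1\le n<(M+1)^3}\int_{2^n}^{2^{n+1}}|\xi_j|\,|\Pi_{j,n}|\,dt,\qquad\Pi_{j,n}=\sum_{k\in K_n}c_k(e_k-e_j)\,\Phi'(X_k\cdot X_j)\,\xi_k.\tag{16}$$
In what follows, all estimates as $n\to\infty$ are uniform in $M$. We have $K_n\subset\{1,\dots,N_n\}$. On $K_n$ we have $c_k=O(1/n)$, and $e_k=o(1)$ by (H2). By Lemma 2,
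$$\sum_{k\in K_n}c_k^2\le\sum_{(m+1)^3>n}\frac{3\Theta+o(1)}{m^4}=\frac{\Theta+o(1)}n.$$

Consider a slot $J=[t_0,t_0+\tau_n]$ of stage $n$. On it $|X_j-X^-|=O(2^{-n})$ for $j\le j_0$. By (4), uniformly in $k$,
$$\xi_k(t)=e^{i\psi(t)+ie_k(t-t_0)}\xi_k(t_0)+O(\tau_n2^{-n}),\qquad X_k(t)\cdot X_j(t)=-z_k(t_0)+O(\tau_n2^{-n}).$$
For $k\in K_n$ put
$$a_k=c_k\,\Phi'(-z_k(t_0))\,\xi_k(t_0)\,e^{-ie_kt_0},\qquad\tilde a_k=e_ka_k,$$
and set the other coefficients equal to zero. Then, on $J$,
$$|\Pi_{j,n}|\le|e_j|\,|Q_a|+|Q_{\tilde a}|+2^{-n+o(n)}.$$
By (14), $|a_k|\le c_k$. Therefore (9) and (8) give
$$\langle|Q_a|\rangle_J\le\frac{\sqrt{\pi\Theta}+o(1)}{2\sqrt n},\qquad\langle|Q_{\tilde a}|\rangle_J=o(n^{-1/2}).$$

Since $\sum_j2^{-j}|\xi_j|\le D\le\kappa\varphi(t_0)$ on $J$, it follows that
$$\sum_{j\le j_0}\frac{2^{-j}}{|e_j|}\int_J|\xi_j|\,|\Pi_{j,n}|\,dt\le\kappa\,\tau_n\varphi(t_0)\,\frac{\sqrt{\pi\Theta}+o(1)}{2\sqrt n}.$$
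The sum of $\tau_n\varphi(t_0)$ over the slots of stage $n$ is asymptotic to $\sqrt{(\log2)/n}$. Any fixed number of initial stages contributes to (16) an amount bounded independently of $M$. Thus
$$\sum_{j\le j_0}\frac{2^{-j}}{|e_j|}\Gamma_j\le\Big(\frac{3\kappa}2\sqrt{\pi\Theta\log2}+o(1)\Big)\log M.$$

Comparing with (15) and letting $M\to\infty$, we obtain
$$2\Theta_\gamma\sum_{j\le j_0}\frac{2^{-j}}{|e_j|}\le\kappa\sqrt{\pi\Theta\log2}.$$
We conclude by letting $\gamma\to1$ and $j_0\to\infty$. □

We can now solve problem (P) in the Diophantine case.

**Theorem 2.** *Let $w_k=2^{-k}$, assume (H1), and put $\Lambda=\sum_j2^{-j}/|e_j-\bar e|$.*

*(i) For every initial condition there is a smooth bounded control with $D(t)\le t^{-1+o(1)}$.*

*(ii) If (H2) holds, this control can be chosen with $\limsup t\sqrt{\log t}\,D(t)\le2\Lambda\sqrt{\pi/\log2}$.*

*(iii) If (H2) holds, then for almost every initial condition*
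$$\min_{v\in L^1_{\rm loc}}\ \limsup_{t\to\infty}\ t\sqrt{\log t}\;D(t)=\Lambda\sqrt{\frac{2(\pi^2-4)}{\pi\log2}}\approx2.32\,\Lambda,$$
*and the minimum is attained by a smooth bounded control.*

**Proof.** Statements (i) and (ii) are contained in Proposition 2. Under (H2) the control of that proposition has $D=O(\varphi)$. Lemma 2 holds simultaneously for all such controls, so $\overline\Theta=\Theta$ for almost every initial condition. The upper bound of Proposition 2 then equals the lower bound of Proposition 3. □

**Remark 2.** Assumption (H2) cannot simply be dropped. Suppose that $D=O(\varphi)$. Then $X_k(2^k)\cdot X_1(2^k)\to1$, and integrating (3) over $[0,2^k]$ gives
$$1-X_k(0)\cdot X_1(0)\le C\sqrt k\,|e_k-e_1|+o(1).$$
If $\sqrt k\,|e_k-e_1|\to0$ along a subsequence, then $X_k(0)\to X_1(0)$ along it, which is a null event. Such a subsequence exists almost surely for independent frequencies uniform in $I$. For these frequencies and almost every initial condition, the optimal exponent of $t$ is still $-1$, by Corollary 1 and Theorem 2(i), but the order $\varphi$ cannot be reached.

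## 5. The closed-loop system

We return to arbitrary frequencies in $I$ and to general weights, and consider the feedback
$$v=\sum_{k\ge1}w_k\xi_k.\tag{17}$$
For $w_k=2^{-k}$ this is the untruncated feedback of [9]. The closed-loop system has unique global solutions that depend continuously on the initial condition [9, Section 4.1]. The argument there uses only the summability of the weights.

The next lemma shows that, along a fast trajectory, one light spin has little influence on the feedback.

**Lemma 5.** *For every $t_*\ge1$ there is $t_1\ge t_*$, depending only on $t_*$ and $\sum w_j$, with the following property. Consider two closed-loop trajectories $(X_j)$ and $(X_j')$, with controls $v$ and $v'$, whose initial conditions differ only in the $k$-th spin. If the first satisfies $D(t)\le1/(12t)$ for $t\ge t_*$, then*
$$\int_0^t|v'-v|\le5w_kt\qquad(t\ge t_1).$$

**Proof.** Write $\delta v=v'-v$, and similarly for the other differences. Let $E=\sum_{j\ne k}w_j|\delta X_j|^2$. From (1),
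$$\tfrac12\tfrac d{dt}|\delta X_j|^2=-\operatorname{Re}(\overline{\delta v}\,\delta\xi_j)+\delta X_j\cdot\big(B(\delta v)\times(X_j-X^-)\big).$$
We have $\sum_{j\ne k}w_j\delta\xi_j=\delta v-w_k\delta\xi_k$ and $\sum_jw_j|X_j-X^-|^2\le2D$. Therefore
$$\tfrac12\dot E\le-|\delta v|^2+2w_k|\delta v|+|\delta v|\sqrt{2DE}.$$
Young's inequality gives
$$\dot E+\tfrac12|\delta v|^2\le8w_k^2+2DE.\tag{18}$$

Below, $C$ denotes constants depending only on $t_*$ and $\sum w_j$. Since $E(0)=0$ and $D\le2\sum w_j$, (18) implies $E(t_*)+\int_0^{t_*}|\delta v|^2\le Cw_k^2$.

For $t\ge t_*$ we have $2D\le1/(6t)$, so Gronwall's inequality gives $E(t)\le w_k^2(\frac{48}5t+Ct^{1/6})$. Inserting this in (18) and integrating, we obtain
$$\int_0^t|\delta v|^2\le w_k^2\big(\tfrac{96}5t+Ct^{1/6}\big).$$
The right-hand side is at most $25w_k^2t$ for large $t$. The Cauchy–Schwarz inequality completes the proof. □

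**Theorem 3.** *Outside a negligible set of initial conditions, the closed-loop system (1), (17) satisfies*
$$\limsup_{t\to\infty}\,tD(t)\ge\frac1{12}.$$

**Proof.** For an integer $t_*\ge1$, let $\mathcal A$ be the closed set of initial conditions for which $D(t)\le1/(12t)$ for all $t\ge t_*$. It suffices to show that $\mathbb P(\mathcal A)=0$.

Let $\iota_k$ be the map that replaces $X_k$ by $-X_k$. It preserves $\mathbb P$. Approximating $\mathcal A$ by sets that depend on finitely many coordinates, we see that $\mathbb P(\mathcal A\,\triangle\,\iota_k\mathcal A)\to0$. So if $\mathbb P(\mathcal A)>0$, then for every large $k$ the set $\mathcal A$ contains two points exchanged by $\iota_k$.

Follow these two points up to the time $t=1/(6w_k)$, which exceeds $t_1$ for large $k$. Their $k$-th spins start at distance $2$. By (R) and Lemma 5, at time $t$ they are at distance at least $2-5/6>1$. But each of them is then within $1/(12tw_k)=1/2$ of $X^-$, a contradiction. □

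## 6. Conclusions

The exponential convergence obtained in [9] for finite ensembles has no counterpart for countable ones. In the distance of that paper, and from a typical initial condition, no control keeps $D$ below an envelope of smaller order than $1/(t\sqrt{\log t})$. This covers every feedback law and every open-loop strategy, with no restriction on the amplitude. Under (H1) and (H2) the order is attained and the best constant is explicit. In that case the feedback (17) misses the optimum by a factor of order at least $\sqrt{\log t}$, along a sequence of times.

The optimal control of Section 4 uses a clock and samples of the state. We do not know whether a continuous static feedback can reach the same rate. We have also not proved upper bounds matching Corollary 1 for the weights $k^{-a}$.

## References

[1] J.-S. Li, N. Khaneja, Control of inhomogeneous quantum ensembles, *Phys. Rev. A* 73 (2006).

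[2] J.-S. Li, N. Khaneja, Ensemble control of Bloch equations, *IEEE Trans. Automat. Control* 54 (2009).

[3] K. Beauchard, J.-M. Coron, P. Rouchon, Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations, *Comm. Math. Phys.* 296 (2010).

[4] K. Beauchard, P. S. Pereira da Silva, P. Rouchon, Stabilization for an ensemble of half-spin systems, *Automatica* 48 (2012).

[5] K. Beauchard, P. S. Pereira da Silva, P. Rouchon, Stabilization of an arbitrary profile for an ensemble of half-spin systems, *Automatica* 49 (2013).

[6] U. A. Maciel Neto, P. S. Pereira da Silva, P. Rouchon, Motion planning for an ensemble of Bloch equations towards the south pole with smooth bounded control, *Automatica* 145 (2022).

[7] X. Chen, Pole placement and feedback stabilization for discrete linear ensemble systems, arXiv preprint (2024).

[8] J. M. Bosnich, X. Chen, Feedback diagonalization and stabilization for discrete linear ensemble systems, arXiv:2608.12813 (2026).

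[9] F. C. Chittaro, J.-P. Gauthier, Asymptotic ensemble stabilizability of the Bloch equation, *Systems Control Lett.* 113 (2018); arXiv:1704.02822.

[10] N. Khaneja, R. Brockett, S. J. Glaser, Time optimal control in spin systems, *Phys. Rev. A* 63 (2001).

[11] M. Boué, P. Dupuis, A variational representation for certain functionals of Brownian motion, *Ann. Probab.* 26 (1998).

[12] O. Catoni, *PAC-Bayesian Supervised Classification*, IMS Lecture Notes Monograph Series 56, 2007.

[13] J. Pauly, D. Nishimura, A. Macovski, A k-space analysis of small-tip-angle excitation, *J. Magn. Reson.* 81 (1989).

[14] W. Rudin, Trigonometric series with gaps, *J. Math. Mech.* 9 (1960).

[15] J. Sawa, The best constant in the Khintchine inequality for complex Steinhaus variables, the case $p=1$, *Studia Math.* 81 (1985).

[16] G. H. Hardy, J. E. Littlewood, G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

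[17] H. König, On the best constants in the Khintchine inequality for Steinhaus variables, *Israel J. Math.* 203 (2014).
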